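# A Short Convergence Proof for a Smoothing Levenberg–Marquardt Type Method for LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Chen showed that their smoothing Levenberg–Marquardt method for the linear complementarity problem, with regularization parameter $\|F\|^\delta$, $0<\delta\le2$, converges superlinearly under either strict complementarity or nonsingularity. We prove both cases by one short argument, based on a fixed orthogonal projection. It uses no error bound theorem, semismoothness theory or singular value perturbation. Suppose that the iterates cluster at a solution, and that this solution is strictly complementary or the inverse Jacobians at the iterates are bounded. Then the whole sequence converges with Q-order at least $\min\{2,1+\delta\}$. For $\delta<2$ this improves the original order $1+\delta/2$. An example shows that the faster than quadratic rate originally stated for the nonsingular case with $\delta=2$ is false.

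*Mathematics subject classification:* 65K05, 90C33.

*Key words:* LCP, Levenberg–Marquardt method, Smoothing, Strict complementarity, Superlinear convergence.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $x,y\in R^n$ such that
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$
A solution is *strictly complementary* if $x_i+y_i>0$ for all $i$.

Zhang and Chen [15] rewrote (1) as a system $F(z)=0$, where $z=(x,y,\tau)$ includes a smoothing variable $\tau$. They solved it by a Levenberg–Marquardt method (LMM) with parameter $\mu=\|F(z)\|^\delta$, $0<\delta\le2$, constraining each step so that $\tau$ stays positive. Their main result is superlinear convergence under either of two conditions:

(i). the iterates converge to a strictly complementary solution, which need not be isolated [15, Theorem 4.1];

(ii). the iterates and the inverse Jacobians at the iterates are bounded [15, Theorem 4.2].

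Their proof follows Yamashita and Fukushima [14] and Dan, Yamashita and Fukushima [5]. That approach has been developed considerably. Fan and Yuan [7] obtained quadratic convergence of the unconstrained LMM for $1\le\delta\le2$ from a singular value decomposition of the Jacobian. Convex constraints are treated in [9, 2, 11], and Lee and Wright [10] give a recent analysis of related Newton-like methods.

These arguments have two common ingredients. The first is a local error bound, which is taken as an input. For the LCP, [15] draws it from Robinson's theorem on polyhedral multifunctions [12] and Tseng's comparison of residuals [13]. The second is an expansion of $F$ along the computed step. This expansion is not available in general near a solution that fails strict complementarity, and for case (ii) the paper [15] states three further lemmas by analogy, without proofs.

The proof given here needs neither ingredient. We fix a solution $z^*$ and compare an iterate $z$ with the nearest solution that has *the same zero coordinates as $z^*$*. The difference is $P(z-z^*)$ for a fixed orthogonal projection $P$. Because this error is affine in $z$, we can read off its value after a step without expanding $F$ along the step. The nonsmooth components of $F$ are handled exactly by homogeneity. Conditions (i) and (ii) enter only through one inequality of linear algebra, which also gives the error bound that we need. The complete local proof consists of Lemma 2.1, Lemma 4.1 and a telescoping sum, and it cites no outside result.

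Under (i) or (ii) we obtain order $\min\{2,1+\delta\}$ for the iterates themselves. In particular the rate is quadratic for $\delta=1$, the value used in the experiments of [15]. This contains Theorems 4.1 and 4.2 of [15], with one necessary exception. For $\delta=2$ the latter theorem asserts a faster than quadratic rate. We show that this is false and prove the quadratic rate in its place.

Several ideas are borrowed. Comparing the LMM step with a step to a nearby solution comes from [14], and shortening the $\tau$-component by the factor $1/(1+\mu)$ comes from [15]. Separating the kernel of the Jacobian from its complement is the idea of [7]; see [3] for the related geometry of smooth systems. Testing the optimality condition of a subproblem at a comparison point is standard (see, e.g., [10]). So are the use of homogeneity for the Fischer–Burmeister function (cf. [8]) and the telescoping argument (cf. [1]). Our contribution is the choice of $P$ and the resulting common proof of the two cases.

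Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. A vector $h\in R^{2n+1}$ is split as $(h_x,h_y,h_\tau)$. We write $u=O(t)$ if $\|u\|\le Ct$ for a constant $C$, and $s\asymp t$ if $s=O(t)$ and $t=O(s)$.

Section 2 introduces $F$ and $P$. Section 3 recalls the algorithm and, for completeness, proves its global properties. Section 4 proves the main theorem, Section 5 gives the example, and Section 6 concludes.

## 2. Some Basic Results

For $z=(x,y,\tau)\in R^{2n+1}$ put
$$\rho_i(z)=\sqrt{x_i^2+y_i^2+2\tau^2},\qquad p_i(z)=x_i+y_i-\rho_i(z),\qquad F(z)=\begin{pmatrix}Mx+q-y\\ p(z)\\ \tau\end{pmatrix}.$$
The zero set $\Omega$ of $F$ consists of the points $(x,y,0)$ such that $(x,y)$ solves (1). Each $\rho_i$ is a seminorm, so $F$ has a global Lipschitz constant $L$. Where $\rho_i>0$, the function $p_i$ is infinitely differentiable, with
$$a_i:=\frac{\partial p_i}{\partial x_i}=1-\frac{x_i}{\rho_i},\qquad b_i:=\frac{\partial p_i}{\partial y_i}=1-\frac{y_i}{\rho_i},\qquad \frac{\partial p_i}{\partial\tau}=-\frac{2\tau}{\rho_i}, \tag{2}$$
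and it satisfies Euler's identity
$$p_i'(z)z=p_i(z). \tag{3}$$

Fix $z^*\in\Omega$. Define the subspace
$$N=\{h\in R^{2n+1}:\ h_y=Mh_x,\ \ h_j=0\text{ whenever }z_j^*=0\},$$
and let $P$ be the orthogonal projection onto $N^\perp$. For a point $z$ we abbreviate
$$e=P(z-z^*),\qquad r=\|e\|,\qquad J=F'(z)\quad(\text{when }\tau>0).$$

**Lemma 2.1.** *Fix $z^*\in\Omega$ and $K>0$. The following hold for all $z$ close enough to $z^*$, with constants independent of $z$ and $h$.*

*(i). $z-e\in\Omega$. Hence $\|F(z)\|\le Lr$.*

*(ii). If $\tau>0$, then $F(z)=Je+O(r^2)$.*

*(iii). If $\tau>0$, and either $z^*$ is strictly complementary or $\|J^{-1}\|\le K$, then*
$$\|Ph\|=O(\|Jh\|+r\|h\|)\qquad\text{for all }h\in R^{2n+1}, \tag{4}$$
*and $\|F(z)\|\asymp r$.*

*Proof.* (i). The point $\bar z=z-e=z^*+(I-P)(z-z^*)$ lies in $z^*+N$. So it satisfies $\bar y=M\bar x+q$ and vanishes in every coordinate in which $z^*$ vanishes. Its other coordinates are positive, because $\|\bar z-z^*\|\le\|z-z^*\|$ is small. Thus $\bar z\in\Omega$.

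(ii). If $\rho_i(z^*)=0$, then $e$ and $z$ agree in the three coordinates on which $p_i$ depends, and (3) gives $p_i'(z)e=p_i(z)$. Every other component $F_j$ of $F$ is smooth on a ball around $z^*$, so Taylor's formula gives
$$0=F_j(z-e)=F_j(z)-F_j'(z)e+O(r^2).$$

(iii). If $\|J^{-1}\|\le K$, then $\|Ph\|\le\|h\|\le K\|Jh\|$.

Suppose instead that $z^*$ is strictly complementary. Then $F$ is smooth near $z^*$. Exactly one of $\bar x_i,\bar y_i$ is zero, the same one as at $z^*$, and by (2) the gradient of $p_i$ at $\bar z$ is the unit vector of that coordinate. Hence $F'(\bar z)$ equals the fixed matrix $A=F'(z^*)$, and $\ker A=N$. Since $A$ is injective on $N^\perp$, we have $\|Ph\|=O(\|Ah\|)$. Together with $J-A=F'(z)-F'(\bar z)=O(r)$, this gives (4).

In both cases, (4) with $h=e$ and part (ii) give $r=O(\|F(z)\|+r^2)$. Since $r\le\|z-z^*\|$ is small, $r=O(\|F(z)\|)$. The reverse bound is in (i). $\square$

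## 3. Algorithm Model and Global Convergence

Let $\Psi=\frac12\|F\|^2$. At a point $z$ with $\tau>0$, put $\mu=\|F(z)\|^\delta>0$. The search direction at $z$ is the unique solution of the strongly convex problem
$$\min_d\ \theta(d)=\tfrac12\|F(z)+Jd\|^2+\tfrac12\mu\|d\|^2\qquad\text{s.t.}\quad |d_\tau|\le\frac{\tau}{1+\mu}. \tag{5}$$
We state the method without its stopping test, so that it generates an infinite sequence.

**Algorithm 3.1** (Zhang and Chen [15]).

*Step 0.* Take $\alpha,\beta,\gamma\in(0,1)$, $\delta\in(0,2]$ and $z^0$ with $\tau^0>0$. Put $k=0$.

*Step 1.* Compute the solution $d^k$ of (5) at $z=z^k$, where $\mu=\mu_k=\|F(z^k)\|^\delta$.

*Step 2.* If $\|F(z^k+d^k)\|\le\gamma\|F(z^k)\|$, put $z^{k+1}=z^k+d^k$. Otherwise put $z^{k+1}=z^k+\beta^md^k$, where $m\ge0$ is the least integer with
$$\Psi(z^k+\beta^md^k)-\Psi(z^k)\le\alpha\beta^m\nabla\Psi(z^k)^Td^k. \tag{6}$$

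*Step 3.* Increase $k$ by one and return to Step 1.

The constraint in (5) keeps $\tau^k>0$. To see that the line search terminates, we compute $\nabla\Psi$. Since $|p_i|\le3\rho_i$ and the derivatives (2) are bounded, $p_i^2$ is continuously differentiable everywhere, with zero gradient where $\rho_i=0$. So $\Psi$ is continuously differentiable, and with $v=Mx+q-y$,
$$\frac{\partial\Psi}{\partial x_i}=(M^Tv)_i+a_ip_i,\qquad \frac{\partial\Psi}{\partial y_i}=-v_i+b_ip_i,\qquad \frac{\partial\Psi}{\partial\tau}=\tau\Big(1-2\sum_i\frac{p_i}{\rho_i}\Big). \tag{7}$$
Here terms containing $p_i$ are read as zero when $\rho_i=0$. In particular $|\partial\Psi/\partial\tau|\le(1+6n)|\tau|$.

Put $g^k=\nabla\Psi(z^k)$ and $t=1/\max\{(1+6n)(1+\mu_0),\,L^2+\mu_0\}$. If $\mu_k\le\mu_0$, then $-tg^k$ is feasible in (5), and therefore
$$(g^k)^Td^k+\tfrac12\mu_k\|d^k\|^2\le\theta(d^k)-\theta(0)\le\theta(-tg^k)-\theta(0)\le-\tfrac t2\|g^k\|^2. \tag{8}$$
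Thus $d^k$ is zero or a descent direction, the line search terminates, and $\Psi(z^{k+1})\le\Psi(z^k)$. This gives $\mu_{k+1}\le\mu_0$, so (8) holds for all $k$.

The next two theorems are the global results of [15], proved by standard arguments; the first follows Facchinei and Soares [6]. They are used only in Corollary 4.1. A $P_0$ matrix is one whose principal minors are all nonnegative. If $B$ is a $P_0$ matrix and $v\ne0$, then $v_i\neq0$ and $v_i(Bv)_i\ge0$ for some $i$ [4, Theorem 3.4.2].

**Theorem 3.1.** *If $M$ is a $P_0$ matrix, then every stationary point of $\Psi$ belongs to $\Omega$.*

*Proof.* If $p_i\ne0$, then $a_i,b_i>0$, because $x_i=\rho_i$ or $y_i=\rho_i$ would force $p_i=0$. At a stationary point, (7) gives $v_i=b_ip_i$ and $(M^Tv)_i=-a_ip_i$. So $v_i(M^Tv)_i<0$ whenever $v_i\ne0$. As $M^T$ is a $P_0$ matrix, $v=0$. It follows that $p=0$, and then $\tau=0$ by (7). $\square$

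**Theorem 3.2.** *Every cluster point $z^*$ of a sequence generated by Algorithm 3.1 satisfies $\nabla\Psi(z^*)=0$.*

*Proof.* Suppose not. Then $\Psi(z^k)\ge\Psi(z^*)>0$, so $\mu_k$ is bounded away from zero. By (8), along a subsequence tending to $z^*$ the directions $d^k$ are bounded and $(g^k)^Td^k\le-c$ for some $c>0$. Since $\nabla\Psi$ is uniformly continuous near $z^*$, one fixed $m$ satisfies (6) for all large $k$ in this subsequence. Each of these iterations lowers $\Psi$ by at least $\min\{(1-\gamma^2)\Psi(z^*),\,\alpha\beta^mc\}$. This is impossible, because $\Psi(z^k)$ is nonincreasing and nonnegative. $\square$

## 4. Local Convergence

Put $\sigma=\min\{2,1+\delta\}>1$. The hypothesis of the main theorem is the following.

**Assumption 4.1.** The sequence $\{z^k\}$ generated by Algorithm 3.1 has a cluster point $z^*\in\Omega$, and at least one of these conditions holds:

(a). $z^*$ is strictly complementary;

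(b). there is $K$ such that $F'(z^k)$ is nonsingular and $\|F'(z^k)^{-1}\|\le K$ for all large $k$.

We first estimate a single step.

**Lemma 4.1.** *Let $z$ be close enough to $z^*\in\Omega$ and satisfy the conditions of Lemma 2.1(iii). Then the solution $d$ of (5) satisfies*
$$\|d\|=O(\|F(z)\|),\qquad \|F(z+d)\|=O(\|F(z)\|^\sigma).$$

*Proof.* By Lemma 2.1(iii), $\|F(z)\|\asymp r$. Hence $\mu\asymp r^\delta$, and $r=O(\sqrt\mu)$ because $\delta\le2$. Put
$$s=-\frac{e}{1+\mu},\qquad h=d-s,\qquad Q=\sqrt{\|Jh\|^2+\mu\|h\|^2}.$$
Then (4) gives $\|Ph\|=O(Q)$.

Since $z-e\in\Omega$, we have $e_\tau=\tau$, so $s$ is feasible in (5). The optimality of $d$ gives $\nabla\theta(d)^T(d-s)\le0$. Substituting $d=s+h$, we get
$$Q^2\le-(F(z)+Js)^TJh-\mu s^Th. \tag{9}$$
By Lemma 2.1(ii), $F(z)+Js=O(r^2+\mu r)$. Since $s=Ps$, we also have $s^Th=s^TPh=O(rQ)$. So (9) yields
$$Q=O(r^2+\mu r).$$
Consequently $\|d\|\le\|s\|+Q/\sqrt\mu=O(r)$, which is the first claim.

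In particular $z+d$ is close to $z^*$, and Lemma 2.1(i) at this point gives
$$\|F(z+d)\|\le L\|P(z+d-z^*)\|=L\Big\|\frac{\mu e}{1+\mu}+Ph\Big\|=O(r^2+\mu r)=O(r^\sigma).\qquad\square$$

**Theorem 4.1.** *Under Assumption 4.1, $z^k\to z^*$, and $z^{k+1}=z^k+d^k$ for all large $k$. Moreover, as $k\to\infty$,*
$$\|z^k-z^*\|\asymp \operatorname{dist}(z^k,\Omega)\asymp\|F(z^k)\|,\qquad \|z^{k+1}-z^*\|=O(\|z^k-z^*\|^\sigma).$$
*Thus all three quantities tend to zero Q-superlinearly, and Q-quadratically if $1\le\delta\le2$.*

*Proof.* Write $f_k=\|F(z^k)\|$. In case (b), discard the finitely many iterates at which the bound fails. By Lemma 4.1 and $\sigma>1$, there are $c,\varepsilon>0$ such that $\|z^k-z^*\|<\varepsilon$ implies
$$\|d^k\|\le cf_k,\qquad \|F(z^k+d^k)\|\le cf_k^\sigma\le\gamma f_k. \tag{10}$$
For such $k$, Step 2 takes the full step, and with $C=c/(1-\gamma)$,
$$\|z^{k+1}-z^k\|\le C(f_k-f_{k+1}). \tag{11}$$

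Let $V_k=\|z^k-z^*\|+Cf_k$. By (11), $V_k<\varepsilon$ implies $V_{k+1}\le V_k$. A subsequence of $\{V_k\}$ tends to zero, so the whole sequence does. Hence $z^k\to z^*$, and (10) and (11) hold for all large $k$.

Summing (11) from $k$ to infinity gives $\|z^k-z^*\|\le Cf_k$. Therefore
$$f_k/L\le\operatorname{dist}(z^k,\Omega)\le\|z^k-z^*\|\le Cf_k,$$
and the rate follows from $f_{k+1}\le cf_k^\sigma$. $\square$

Case (a) contains [15, Theorem 4.1], and also the cluster point version announced in the remark after it. Section 3 lets us drop the hypothesis $z^*\in\Omega$ in the two situations considered in [15].

**Corollary 4.1.** *Let $z^*=(x^*,y^*,\tau^*)$ be a cluster point of a sequence generated by Algorithm 3.1. Suppose either that $M$ is a $P_0$ matrix and $x_i^*+y_i^*>0$ for all $i$, or that condition (b) holds. Then $z^*\in\Omega$ and the conclusions of Theorem 4.1 hold. In particular, if $0<\delta<2$, then*
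$$\lim_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|^{1+\delta/2}}=0, \tag{12}$$
*and if $\delta=2$, this quotient is bounded.*

*Proof.* By Theorem 3.2, $\nabla\Psi(z^*)=0$. If $M$ is a $P_0$ matrix, Theorem 3.1 gives $z^*\in\Omega$. Under (b), the identity $\nabla\Psi=F'^TF$ gives $\|F(z^k)\|\le K\|\nabla\Psi(z^k)\|$ for large $k$, so again $F(z^*)=0$. Now apply Theorem 4.1, noting that $\sigma>1+\delta/2$ for $0<\delta<2$. $\square$

A bounded sequence has a cluster point, so Corollary 4.1 contains [15, Theorem 4.2] for $\delta<2$.

## 5. An Example

Theorem 4.2 of [15] asserts (12) for $\delta=2$ as well. We show that this fails, even when $M$ is a $P_0$ matrix and both (a) and (b) hold.

Take $n=1$, $M=0$, $q=1$ and $\delta=2$. The only solution is $z^*=(0,1,0)$. It is strictly complementary, and $F'(z^*)$ is an orthogonal matrix, so $J^{-1}$ is bounded near $z^*$. Here $P=I$, $r=\|z-z^*\|$ and $\mu\asymp r^2$.

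For $z$ near $z^*$ with $\tau>0$, write $\rho=\rho_1(z)$ and put
$$\eta=\frac{\rho-y}{\rho-x}=\frac{x^2+2\tau^2}{(\rho+y)(\rho-x)}=\frac{x^2}2+\tau^2+O(r^3),\qquad \hat z=(-\eta,1,0).$$
By (2) and (3), $F(z)+J(\hat z-z)=0$. The vector
$$s=\hat z-z+\Big(0,0,\frac{\mu\tau}{1+\mu}\Big)$$
is feasible in (5), with $s=O(r)$ and $F(z)+Js=O(r^3)$. Inequality (9) is valid for every feasible $s$. Since $J^{-1}$ is bounded, it gives $d-s=O(r^3)$. Hence
$$z+d-z^*=-\big(x^2/2+\tau^2,\,0,\,0\big)+O(r^3). \tag{13}$$

Let $S=\{z:\ \tau>0,\ r\le\varepsilon,\ |x|\ge r/2\}$. On $S$ we have $x^2/2+\tau^2\ge r^2/8$. Denote by $x^+$ and $r^+$ the values of $x$ and $r$ at $z+d$. Then (13) gives
$$r^+=(x^2/2+\tau^2)(1+O(r)),\qquad |x^+|/r^+=1+O(r).$$
So for small $\varepsilon$ and $z\in S$, we have $z+d\in S$ and $r^+\le r/2$, and the full step is accepted by Lemma 4.1.

Every sequence started in $S$ therefore converges to $z^*$ with bounded inverse Jacobians. Along it $|x|/r\to1$, and hence $\tau/r\to0$. We conclude that
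$$\lim_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|^2}=\frac12 .$$

## 6. Conclusions

Strict complementarity and bounded inverse Jacobians lead to fast convergence of the Zhang–Chen method for the same reason: each implies (4) for the projection determined by the zero coordinates of the solution. One use of the optimality condition of the subproblem then gives the order $\min\{2,1+\delta\}$.

The argument relies on the affine structure of the LCP, so it does not replace the error bound theory for general nonlinear equations. It also leaves open the question, raised in [15], of superlinear convergence when neither condition holds.

## References

[1] Absil, P.-A., Mahony, R., Andrews, B., Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.

[2] Behling, R., Fischer, A., A unified local convergence analysis of inexact constrained Levenberg–Marquardt methods, *Optim. Lett.*, **6** (2012), 927–940.

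[3] Behling, R., Iusem, A., The effect of calmness on the solution set of systems of nonlinear equations, *Math. Prog.*, **137** (2013), 155–165.

[4] Cottle, R.W., Pang, J.-S., Stone, R.E., The Linear Complementarity Problem, Academic Press, 1992.

[5] Dan, H., Yamashita, N., Fukushima, M., Convergence properties of the inexact Levenberg–Marquardt method under local error bound conditions, *Optim. Methods Softw.*, **17** (2002), 605–626.

[6] Facchinei, F., Soares, J., A new merit function for nonlinear complementarity problems and a related algorithm, *SIAM J. Optim.*, **7** (1997), 225–247.

[7] Fan, J., Yuan, Y., On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption, *Computing*, **74** (2005), 23–39.

[8] Fischer, A., Solution of monotone complementarity problems with locally Lipschitzian functions, *Math. Prog.*, **76** (1997), 513–532.

[9] Kanzow, C., Yamashita, N., Fukushima, M., Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints, *J. Comput. Appl. Math.*, **172** (2004), 375–397.

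[10] Lee, C.-P., Wright, S.J., Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470, 2026.

[11] Marumo, N., Okuno, T., Takeda, A., Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares, arXiv:2004.08259.

[12] Robinson, S.M., Some continuity properties of polyhedral multifunctions, *Math. Prog. Study*, **14** (1981), 206–214.

[13] Tseng, P., Growth behavior of a class of merit functions for the nonlinear complementarity problem, *J. Optim. Theory Appl.*, **89** (1996), 17–37.

[14] Yamashita, N., Fukushima, M., On the rate of convergence of the Levenberg–Marquardt method, *Computing [Suppl]*, **15** (2001), 239–249.

[15] Zhang, J.-L., Chen, J., A smoothing Levenberg–Marquardt type method for LCP, *J. Comput. Math.*, **22** (2004), 735–752.
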